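# A Determinant Law for the Convergence Rate of Count Sketch Kaczmarz Methods on Highly Overdetermined Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by the count sketch maximal weighted residual Kaczmarz method with oblique projection (CS-MWRKO) of Zhang, Li and Zhang (Adv. Pure Math., 12, 260-270), we determine how fast a Kaczmarz method can converge on a system that has been sketched once. Let a consistent system have singular values $\sigma_1\ge\dots\ge\sigma_n>0$, let the sketch have $d$ rows, and let each step project onto $k$ sketched equations. We prove that the best worst-case convergence factor, over all oblivious sketches and all selection rules, is $1-\Theta_k(\min\{1,\rho\})$, where
$$\prod_{i=k}^{n}\left(1+\rho\,\sigma_i^2/\sigma_n^2\right)=\left(d^k/n\right)^2 .$$
This holds for fixed $k$, large $n$ and $Cn\le d\le e^n$, with $d\ge n^2$ if $k\ge2$. The count sketch attains the optimum when the leverage scores are below an explicit threshold that does not involve the condition number. Under such a condition, CS-MWRKO is at least as fast as the optimum for $k=1$, up to a constant. Thus a sketch can act as a preconditioner: for a few sufficiently dominant singular values, it improves on the classical rate by a power of $d/n$.

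**Keywords:** Count Sketch, Oblique Projection, Kaczmarz Method, Optimal Convergence Rate, Small Ball Probability

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have singular values $\sigma_1\ge\dots\ge\sigma_n>0$, and suppose that
$$Ax=b \tag{1.1}$$
has a solution $x^*$. The randomized Kaczmarz method [1] reduces the expected squared error by at least the fraction $\sigma_n^2/\|A\|_F^2$ per step. The Maximal Weighted Residual Kaczmarz (MWRK) method [2] [3] projects onto the most distant hyperplane. Its variant with oblique projection (MWRKO) [4] also keeps the previous equation satisfied. Greedy rules for rows and blocks are analyzed through min-max constants in [5] [6].

Zhang and Li [7] applied MWRK to $SAx=Sb$, where $S$ is a count sketch [8] with $d$ rows (CS-MWRK). Zhang, Li and Zhang [9] did the same with MWRKO (CS-MWRKO) and proposed combining oblique and block steps. Both analyses take $d$ of order $n^2$ and use $S$ as a subspace embedding, so the sketch appears as a loss. Embedding theorems with fewer rows [10] [11] likewise say that the singular values are nearly preserved. Katrutsa and Oseledets [12] do obtain a preconditioner from a sketch, by factorizing it.

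The closest results use a fresh sketch at every step. Rebrova and Needell [13] proved the decrement $c\log d\cdot\sigma_n^2/\|A\|_F^2$ for greedy selection among $d$ Gaussian combinations, and observed experimentally that Gaussian sketching helps on correlated rows. Dereziński and Rebrova [14] showed how block projections without selection benefit from spectral decay.

Table 2 of [9] suggests that a single count sketch can do more than preserve the system. For entries drawn from $[c,1]$ and $d=150n$, CS-MWRK takes about 444, 446 and 448 steps at $c=0.7$, $0.8$ and $0.9$. Over this range $\|A\|_F^2/\sigma_n^2$ grows about tenfold. A possible mechanism is cancellation. In a few sketched rows the dominant components nearly cancel, and the weighted residual rule favors these rows because it divides by the row norm.

We determine the size of this effect. For $k\le n<d$, let $s_k>0$ and $\rho_k^*$ be defined by
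$$\prod_{i=k}^{n}(1+s_k\sigma_i^2)=(d^k/n)^2,\qquad \rho_k^*=\min\{1,s_k\sigma_n^2\}. \tag{1.2}$$
For $k=1$ the equation is $\det(I+s_1A^TA)=(d/n)^2$. Let $\mu$ be the largest leverage score of $A$. Our results are as follows.

- If $d\ge Cn$ and $\mu\le n^2/(d^3\log(m/n))$, then with probability $1-e^{-n}$ every step of CS-MWRK and CS-MWRKO removes a fraction $c\rho_1^*$ of the squared error. This follows from Theorem 2.6, which has no leverage assumption.
- If $n\ge C_k$ and $2n\le d\le e^n$, then no oblivious sketch and no rule for choosing $k$ rows can guarantee a decrement larger than $C_k\rho_k^*$, whatever the spectrum (Theorem 3.1).
- If $d\ge C_kn$, and $d\ge n^2$ when $k\ge2$, then projecting onto the best $k$ rows attains $c_k\rho_k^*$ with probability $0.9$. This holds for a Gaussian sketch of any $A$, and for a count sketch if $\mu\le d^{-12(k+1)}$ (Theorem 3.2).

Since $\log(1+u)\le u$, we always have $s_1\ge2\log(d/n)/\|A\|_F^2$. A logarithmic gain like that of [13] is therefore the weakest case of (1.2). The law also measures the value of an optimally chosen two-row step: it deletes $\sigma_1$ and replaces $d$ by $d^2$. All results concern iteration counts, and we make no claim about the cost of finding the best $k$ rows.

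Several ideas come from elsewhere. For equal singular values and $k=1$, the law corresponds to Gluskin's estimates for polytopes [15], and we follow his use of Šidák's inequality. The change of measure in Lemma 2.4 is a discrete version of the Föllmer drift [16]. Uniformity over the error vector comes from double sampling [17]. Counting short combinations of $k$ vectors is familiar from lattice sieving [18].

Section 2 analyzes CS-MWRKO, Section 3 proves optimality and treats $k$ rows, Section 4 gives examples, and Section 5 concludes.

We use the following notation. The rows of $A$ are $a_i^T$, the submatrix with rows in $J$ is $A_J$, and $\|\cdot\|$ is the Euclidean norm. We put $\alpha=\max_i\|a_i\|$ and $\mu=\max_ia_i^T(A^TA)^{-1}a_i$. For $\Gamma\succeq0$, let
$$\Delta(\Gamma)=\det(I+\Gamma),\qquad D(\Gamma)=\operatorname{tr}\left[\Gamma(I+\Gamma)^{-1}\right].$$
Both are increasing in $\Gamma$, and $\log\Delta$ and $D$ are concave. Their values at $\operatorname{diag}(s\sigma_k^2,\dots,s\sigma_n^2)$ are $\Delta_k(s)$ and $D_k(s)$. The positive constants $c,C$ are absolute and $c_k,C_k$ depend only on $k$. They may change from line to line.

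## 2. The Count Sketch Method with Oblique Projection

A count sketch sends each row of $A$ to one of $d$ buckets and multiplies it by a sign $\varepsilon_i$, all choices being uniform and independent. A bucket with index set $J$ gives the row $\sum_{i\in J}\varepsilon_ia_i$ of $SA$. We denote these rows by $X_1,\dots,X_d$. **Algorithm 1** is the method of [9] in geometric form.

**Algorithm 1.** The CS-MWRKO method

1. Input $A$, $b$, $d$ and $x^0$. Draw a count sketch $S$ and form $SA$ and $\tilde b=Sb$.
2. For $t=0,1,2,\dots$, choose $j_t$ to maximize $|\tilde b_j-\langle X_j,x^t\rangle|/\|X_j\|$ over the nonzero rows.
3. Put $T=\{j_{t-1},j_t\}$, or $T=\{j_0\}$ if $t=0$.
4. Let $x^{t+1}$ be the point nearest to $x^t$ that satisfies the sketched equations in $T$.

Taking $T=\{j_t\}$ gives CS-MWRK. More generally, a *$k$-row method* performs step 4 with sets $T$ of size at most $k$, chosen by any rule. Let $P_T$ be the orthogonal projector onto the span of the rows in $T$, and define
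$$\rho_k(SA)=\min_{\|x\|=1}\ \max_{|T|\le k}\|P_Tx\|^2 .$$
The *best-set rule* chooses the set $T$ that gives the longest step. These definitions apply to any sketching matrix $S$.

We first prove five lemmas.

**Lemma 2.1.** Put $e^t=x^t-x^*$. The best-set rule satisfies $\|e^{t+1}\|^2\le(1-\rho_k(SA))\|e^t\|^2$, and CS-MWRK and CS-MWRKO satisfy this with $\rho_1(SA)$. Conversely, there is an $x^0$ from which every $k$-row method needs at least $1/(4\rho_k(SA))$ steps to halve the error.

**Proof.** We have $e^{t+1}=e^t-P_Te^t$, so $\|e^{t+1}\|^2=\|e^t\|^2-\|P_Te^t\|^2$. This gives the upper bounds, because in Algorithm 1 the set $T$ contains the best single row. For the converse, let $e^0$ be a minimizer in the definition of $\rho_k=\rho_k(SA)$. Then
$$1-\|e^t\|\le\langle e^0,e^0-e^t\rangle=\sum_{l<t}\langle P_{T_l}e^0,P_{T_l}e^l\rangle\le\sqrt{t\rho_k}\Big(\sum_{l<t}\|P_{T_l}e^l\|^2\Big)^{1/2}\le\sqrt{t\rho_k}.\qquad\square$$

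**Lemma 2.2.** Let $H\ge1$, $N=d^k/n\ge2e^H$ and $0<s\le s_k/(2e^{4H})$. Then
$$e^{H(1+D_k(s))}\Delta_k(s)^{1/2}\le N .$$

**Proof.** The weighted AM-GM inequality gives $(1+\lambda u)/(1+u)\ge\lambda^{u/(1+u)}$. Also, $\Delta_k$ is convex and increasing, with $\Delta_k(0)=1$. Hence
$$e^{2HD_k(s)}\Delta_k(s)\le\Delta_k(e^{2H}s)\le1+N^2/(2e^{2H})\le e^{-2H}N^2.\qquad\square$$

**Lemma 2.3.** Given at most $M$ vectors $v_i\in\mathbb R^n$, where $M\ge n$, there are at most $(2eM/n)^n$ *level sets* $\{i:|\langle v_i,x\rangle|>1\}$, $x\in\mathbb R^n$.

**Proof.** The half-spaces $\{v:\langle v,x\rangle>1\}$ have VC dimension $n$. Apply Sauer's lemma [19] to the points $\pm v_i$. $\square$

The next lemma is the main probabilistic tool. The exponent of $\Delta(\Gamma)$ must be exactly $-1/2$ in both bounds, because $\log\Delta(\Gamma)$ can be much larger than $r$.

**Lemma 2.4.** Let $r\ge1$, and let $w_1,\dots,w_L$ satisfy $\|w_i\|^2\le10^{-4}/r$. Suppose that $\Gamma=\sum_iw_iw_i^T$ has $D(\Gamma)\le r$. Let $Y=\sum_i\varepsilon_iw_i$, with independent uniform signs. Then:

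(a) $\mathbb P(\|Y\|\le15\sqrt r)\le e^{Cr}\Delta(\Gamma)^{-1/2}$.

(b) There is a matrix $W$ with $I-(I+\Gamma)^{-1}\preceq W\preceq I$ such that, whenever $\|z\|\le10\sqrt r$,
$$\mathbb P(\|Y-Wz\|\le4\sqrt r)\ge e^{-Cr}\Delta(\Gamma)^{-1/2}.$$

**Proof.** Starting from $M_L=I$, define backwards
$$g_i=M_iw_i,\qquad \ell_i=\langle w_i,g_i\rangle,\qquad M_{i-1}=M_i-g_ig_i^T .$$
By induction and the Sherman-Morrison formula, $0\prec M_i\preceq I$, $\ell_i\le10^{-4}$ and $M_{i-1}^{-1}=M_i^{-1}+w_iw_i^T/(1-\ell_i)$. Therefore $I+\Gamma\preceq M_0^{-1}\preceq I+2\Gamma$.

The matrix $W=I-M_0=\sum_ig_ig_i^T$ satisfies the stated inequalities, and $\operatorname{tr}W\le2r$. It follows that $\sum\ell_i^2\le(10^{-4}/r)\operatorname{tr}W\le1$. Since $\det M_0=\prod(1-\ell_i)$ and $\Delta(2\Gamma)\le e^r\Delta(\Gamma)$, we obtain
$$\log\Delta(\Gamma)-1\le\sum_i\ell_i\le\log\Delta(\Gamma)+r. \tag{2.1}$$

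Put $Y_0=-z$ and $Y_i=Y_{i-1}+\varepsilon_iw_i$. Let $\gamma_i=M_iY_i$, $q_i=\langle Y_i,\gamma_i\rangle$ and
$$v_i=\langle g_i,Y_{i-1}\rangle=\langle w_i,\gamma_{i-1}\rangle/(1-\ell_i).$$
Direct expansion gives
$$q_i-q_{i-1}=v_i^2+2\varepsilon_iv_i+\ell_i,\qquad \gamma_i-\gamma_{i-1}=(\varepsilon_i+v_i)g_i. \tag{2.2}$$

For (a), take $z=0$. By (2.2) and $\cosh v\le e^{v^2/2}$, we have $\mathbb Ee^{-q_i/2}\le e^{-\ell_i/2}\,\mathbb Ee^{-q_{i-1}/2}$. Thus $\mathbb Ee^{-\|Y\|^2/2}\le e^{1/2}\Delta(\Gamma)^{-1/2}$ by (2.1), and Markov's inequality gives (a).

For (b), we define a second law $\mathbb Q$ for the signs, one step at a time. Put $\zeta_0=0$, and call step $i$ *active* if $\|\zeta_{i-1}\|\le4\sqrt r$. At an active step put $u_i=v_i$ and $\zeta_i=\zeta_{i-1}+(\varepsilon_i+u_i)g_i$. Otherwise put $u_i=0$ and $\zeta_i=\zeta_{i-1}$. Under $\mathbb Q$, the sign $\varepsilon_i$ has conditional mean $-u_i$.

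The active steps form an initial segment, on which $\zeta_i=\gamma_i-\gamma_0$. At an active step $\|\gamma_{i-1}\|\le14\sqrt r$, so $|u_i|\le1/2$ and $\mathbb Q$ is well defined. Under $\mathbb Q$, the sequence $\zeta_i$ is a martingale with $\mathbb E_{\mathbb Q}\|\zeta_L\|^2\le\operatorname{tr}W\le2r$. Hence the event $\mathcal E=\{\|\zeta_L\|\le4\sqrt r\}$ has $\mathbb Q(\mathcal E)\ge7/8$. On $\mathcal E$ all steps are active and $\zeta_L=Y-Wz$.

We next bound the fourth moments of the $u_i$. We have
$$|u_i|\le2|\langle w_i,\gamma_0\rangle|+2|\langle w_i,\zeta_{i-1}\rangle| .$$
The numbers $\langle w_i,\gamma_0\rangle^2$ are at most $1/100$, and their sum is $z^TM_0\Gamma M_0z\le100r$. The martingale $\langle w_i,\zeta_j\rangle$, $j<i$, has increments bounded by $2|\langle w_i,g_j\rangle|$, and
$$\sum_{j<i}\langle w_i,g_j\rangle^2=w_i^T(M_{i-1}-M_0)w_i\le\ell_i .$$
Azuma's inequality gives $\mathbb E_{\mathbb Q}\langle w_i,\zeta_{i-1}\rangle^4\le C\ell_i^2$. Therefore $\sum_i\mathbb E_{\mathbb Q}u_i^4\le Cr$.

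Now consider
$$\Xi=-\sum_i\varepsilon_iu_i^3=\sum_iu_i^4-\sum_i(\varepsilon_i+u_i)u_i^3 .$$
The last sum is a martingale with second moment at most $Cr$, so $\mathbb E_{\mathbb Q}|\Xi|\le Cr$. For a suitable $C$, the event $\mathcal E'=\mathcal E\cap\{\Xi\le Cr\}$ has $\mathbb Q(\mathcal E')\ge3/4$. On $\mathcal E'$, the inequality $\log(1+u)\le u-u^2/2+u^3/3$, together with (2.2) and (2.1), yields
$$\log\frac{d\mathbb Q}{d\mathbb P}=\sum_i\log(1-\varepsilon_iu_i)\le\frac12\Big(\sum_i\ell_i+q_0-q_L\Big)+\frac\Xi3\le\frac12\log\Delta(\Gamma)+Cr .$$
Thus $\mathbb P(\mathcal E')\ge\frac34e^{-Cr}\Delta(\Gamma)^{-1/2}$, which proves (b). $\square$

We now apply this to one bucket. Fix an integer $r\ge1$, a number $\tau>0$ and a unit vector $x$, and put $y=Ax$. A vector $X$ is *short* if $\|X\|\le15\sqrt r$. It *hits* $x$ if it is short and $|\langle X,x\rangle|>10^{-4}\tau\sqrt r$. An index $i$ is *heavy* if $|y_i|>10^{-4}\tau/\sqrt r$.

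For $J\subseteq[m]$, let $J'$ be the set of its indices that are not heavy. We call $J$ *good for $x$* if it contains at least $r$ heavy indices, or if
$$\omega^2:=y_{J'}^T\left(I+A_{J'}A_{J'}^T\right)^{-1}y_{J'}\ge\tau^2/2500 .$$

**Lemma 2.5.** Let $\alpha^2\le10^{-4}/(2r)$, and suppose that $\Sigma_J=A_J^TA_J$ has $D(\Sigma_J)\le r-1$. Let $X=\sum_{i\in J}\varepsilon_ia_i$. There is an absolute constant $C_0$ such that
$$\mathbb P(X\text{ is short})\le e^{C_0r}\Delta(\Sigma_J)^{-1/2},$$
and, if $J$ is good for $x$,
$$\mathbb P(X\text{ hits }x)\ge e^{-C_0r}\Delta(\Sigma_J)^{-1/2}.$$

**Proof.** The first bound is Lemma 2.4(a). For the second, note that any $r$ terms of $X$ have total length at most $\sqrt r$.

If $J$ contains $r$ heavy indices, set them aside. By Lemma 2.4(b) with $z=0$, the sum $X'$ of the other terms has $\|X'\|\le4\sqrt r$ with probability at least $e^{-Cr}\Delta(\Sigma_J)^{-1/2}$. With conditional probability $2^{-r}$, the $r$ numbers $\varepsilon_iy_i$ set aside all have the sign of $\langle X',x\rangle$, where zero counts as positive. Then $X$ hits $x$.

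Otherwise $\omega\ge\tau/50$. For $i\in J'$ put $w_i=(a_i,y_i/\omega)\in\mathbb R^{n+1}$, so that $\|w_i\|^2\le10^{-4}/r$. Their Gram matrix is the rank-one update $A_{J'}A_{J'}^T+y_{J'}y_{J'}^T/\omega^2$. Hence $\Gamma=\sum w_iw_i^T$ satisfies
$$D(\Gamma)\le D(\Sigma_{J'})+1\le r,\qquad \Delta(\Gamma)=2\Delta(\Sigma_{J'}).$$
Let $f$ be the last coordinate vector. Cramer's rule gives $f^T(I+\Gamma)^{-1}f=1/2$, so $f^TWf\ge1/2$.

Apply Lemma 2.4(b) with $z=10\sqrt r f$. With probability at least $e^{-Cr}\Delta(\Sigma_J)^{-1/2}$, the sum $X'$ over $J'$ satisfies $\|X'\|\le14\sqrt r$ and $\langle X',x\rangle\ge\omega\sqrt r$. With conditional probability at least $1/2$, the fewer than $r$ heavy terms make a nonnegative contribution to $\langle X,x\rangle$. Again $X$ hits $x$. $\square$

We can now state the convergence theorem. It involves the smallest singular value that survives the deletion of $K$ rows:
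$$K=\lceil d\log(m/n)\rceil,\qquad \sigma_*=\min\{\|A_Jx\|:\ |J|\ge m-K,\ \|x\|=1\}.$$

**Theorem 2.6.** Let $S$ be a count sketch with $Cn\le d\le m$. With probability at least $1-e^{-n}$,
$$\rho_1(SA)\ge\bar\rho:=c\,\min\left\{1,\ s_1\sigma_*^2,\ \frac{\sigma_*^2}{d\,\alpha^2\log(d/n)}\right\}. \tag{2.3}$$
On this event, CS-MWRK and CS-MWRKO satisfy $\|x^t-x^*\|^2\le(1-\bar\rho)^t\|x^0-x^*\|^2$ for all $x^0$ and all $t$.

**Proof.** We may assume that $\sigma_*>0$. Let $H$ be a large absolute constant, and put
$$s=\min\left\{\sigma_*^{-2},\ \frac{s_1}{2e^{4H}},\ \frac1{d\alpha^2\log(d/n)}\right\},\qquad\tau^2=s\sigma_*^2\le1 .$$
It suffices to show that every unit vector is hit by some row of $SA$, since then $\rho_1(SA)\ge10^{-8}\tau^2/225$.

Multiply $A$ by $\sqrt{ds}$, which does not change $\rho_1(SA)$. From now on $\sigma_*^2=d\tau^2$ and $\alpha^2\le1/\log(d/n)$. Put
$$\Sigma=A^TA/d,\qquad r_0=1+D(\Sigma),\qquad r=\lceil102r_0\rceil .$$
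Lemma 2.2 gives
$$e^{Hr_0}\Delta(\Sigma)^{1/2}\le d/n. \tag{2.4}$$
For large $H$ this implies $\log(d/n)\ge2\cdot10^4r$, so $\alpha^2\le10^{-4}/(2r)$.

*Step 1: marking the buckets.* Call a bucket $J$ *regular* if $\operatorname{tr}[(I+\Sigma)^{-1}\Sigma_J]\le100r_0$. The tangent bounds for $\log\Delta$ and $D$ at $\Sigma$ show that a regular bucket satisfies
$$\Delta(\Sigma_J)\le e^{100r_0}\Delta(\Sigma),\qquad D(\Sigma_J)\le D(\Sigma)+\operatorname{tr}[(I+\Sigma)^{-2}\Sigma_J]\le r-1 .$$
Put $p=e^{-50r_0}\Delta(\Sigma)^{-1/2}$. For the analysis only, *mark* a regular bucket if its row is short and an independent coin of probability $p\Delta(\Sigma_J)^{1/2}\le1$ succeeds.

Given the assignment of rows to buckets, the marks are independent. By Lemma 2.5, each bucket is marked with probability at most $pe^{C_0r}$. A regular bucket that is good for $x$ is marked and hits $x$ with probability at least $pe^{-C_0r}$. Put $\nu=dpe^{-C_0r}/8$. By (2.4), $\nu\ge ne^{Hr_0/2}$ for large $H$.

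*Step 2: half of the rows suffice.* Let $d'=\lceil d/2\rceil$, and let $R$ be the set of indices sent to the last $d'$ buckets. By Hoeffding's inequality, a set $L$ with $|L|\ge K/2$ has $|L\cap R|<|L|/4$ with probability at most $e^{-K/16}$. By Lemma 2.3, outside an event of probability $(2em/n)^ne^{-K/16}\le e^{-2n}$, every level set $L$ of the rows of $A$ satisfies
$$|L\cap R|\ge|L|/4-K/8 .$$

Let $\eta=\sigma_*^2/K$ and $y=Ax$ with $\|x\|=1$. Then $\sum_i\min\{y_i^2,\eta\}\ge\sigma_*^2$: either $K$ of the $y_i^2$ exceed $\eta$, or we can delete all that do. Integrating the level set inequality over levels in $(0,\eta)$ gives $\sum_{i\in R}\min\{y_i^2,\eta\}\ge\sigma_*^2/8$. Consequently
$$\|A_{R\setminus E}\,x\|^2\ge d\tau^2/16\quad\text{whenever }\|x\|=1\text{ and }|E|\le K/16. \tag{2.5}$$

*Step 3: a fixed vector has many hits.* Condition on the contents, signs and coins of the first $d-d'$ buckets. Assume (2.5), and fix a unit vector $x$. Each remaining bucket $J$ contains the indices of $R$ independently with probability $\beta=1/d'\in[1/d,2/d]$. By Markov's inequality, it is regular with probability at least $0.98$.

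We claim that it is good for $x$ with probability at least $0.9$. Let $E$ be the set of heavy indices in $R$. If $|E|>K/16$, the binomial variable $|J\cap E|$ has mean at least $1000r$, and the claim follows from Chebyshev's inequality.

Otherwise, (2.5) provides a vector $u$ supported on $R\setminus E$ with $A^Tu=x$ and $\|u\|^2\le16/(d\tau^2)$. Since $\langle u,y\rangle=1$, the variable $\langle u_{J'},y_{J'}\rangle$ has mean $\beta$. Its variance is at most $10^{-8}\beta\tau^2\|u\|^2\le16\cdot10^{-8}\beta^2$. Moreover,
$$\mathbb E\left(\|u_{J'}\|^2+\|A_{J'}^Tu_{J'}\|^2\right)\le\beta(1+\alpha^2)\|u\|^2+\beta^2\le33\beta^2/\tau^2 .$$
The Cauchy-Schwarz, Chebyshev and Markov inequalities now show that, with probability at least $0.9$,
$$\omega^2\ge\frac{\langle u_{J'},y_{J'}\rangle^2}{\|u_{J'}\|^2+\|A_{J'}^Tu_{J'}\|^2}\ge\frac{\beta^2/4}{625\beta^2/\tau^2}=\frac{\tau^2}{2500}.$$
This proves the claim.

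By Markov's inequality, with probability at least $1/2$, at least $d/4$ of the remaining buckets are regular and good for $x$. Given such an assignment, the number of marked hits is a sum of independent indicators with mean at least $2\nu$. Hence $x$ has at least $\nu$ marked hits with conditional probability at least $1/4$.

*Step 4: all vectors at once.* Let $\mathcal F$ be the event that some unit vector has no marked hit among the first $d-d'$ buckets. Let $\mathcal G$ be the event that some unit vector has at least $\nu$ marked hits, all among the last $d'$ buckets. Steps 2 and 3 give $\mathbb P(\mathcal F)\le e^{-2n}+4\mathbb P(\mathcal G)$.

By Chernoff's bound, at most $M=16e^{2C_0r}\nu$ buckets are marked, except with probability $e^{-\nu}$. The marked hits of a vector form a level set of the marked rows. The buckets are exchangeable, and a random permutation puts a given set of at least $\nu$ buckets into the last $d'$ positions with probability at most $(2/3)^\nu$. By Lemma 2.3,
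$$\mathbb P(\mathcal G)\le e^{-\nu}+(2eM/n)^n(2/3)^\nu\le2e^{-\nu/4}.$$
The last inequality holds for large $H$, since $\nu/n\ge e^{Hr_0/2}$ and $r\le103r_0$. Thus $\mathbb P(\mathcal F)\le2e^{-2n}\le e^{-n}$, which proves (2.3). Lemma 2.1 gives the error bound. $\square$

**Remark 2.7.** We have $\sigma_*^2\ge(1-\mu K)\sigma_n^2$, $\alpha^2\le\mu\sigma_1^2$ and $s_1\sigma_1^2\le(d/n)^2$. Therefore, if $d\ge Cn$ and
$$\mu\le\frac{n^2}{d^3\log(m/n)},\qquad d\le m, \tag{2.6}$$
then (2.3) gives $\rho_1(SA)\ge c\rho_1^*$. Condition (2.6) depends on $A$ only through its column space.

## 3. The Optimal Rate of Sketched $k$-Row Methods

We first show that (1.2) cannot be improved. The sketch is even allowed to depend on the column space and the singular values of $A$.

**Theorem 3.1.** Let $n\ge C_k$ and $2n\le d\le e^n$. Fix $\sigma_1\ge\dots\ge\sigma_n>0$ and a matrix $U\in\mathbb R^{m\times n}$ with orthonormal columns. Let $A=UO\operatorname{diag}(\sigma_i)$, where $O$ is a Haar distributed orthogonal matrix. For every $S\in\mathbb R^{d\times m}$ independent of $O$,
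$$\mathbb P\left(\rho_k(SA)\le C_k\rho_k^*\right)\ge0.9 .$$

**Proof.** We may assume that $S$ is fixed. Put $N=d^k/n$, $n'=\lfloor n/2\rfloor$ and $\Delta'(s)=\prod_{i=k}^{n'}(1+s\sigma_i^2)$.

Since $\Delta_k(s_k)\le e^{2kn}$, we have $s_k\sigma_i^2\le e^{8k}$ for $i>n/3$. In $\Delta_k(s_k)$, the product of the factors with $i>n'$ is at most the fourth power of the product over $n/3<i\le n'$. Also, $(1+u)^5\le1+C_ku$ for $0\le u\le e^{8k}$. Hence $\Delta'(C_ks_k)\ge N^2$. By convexity, after enlarging the constant, $s=C_ks_k$ satisfies
$$\Delta'(js)\ge j\,(10^4N)^2,\qquad j=1,2,\dots \tag{3.1}$$

For each $k$-set $T$, choose orthonormal vectors $f_1,\dots,f_k$ whose span $F_T$ contains the rows of $SU$ indexed by $T$. This gives a list of $k\binom dk\le d^k$ vectors $f$. Let $\Lambda=\operatorname{diag}(\sigma_1,\dots,\sigma_{n'},0,\dots,0)$. Let $\delta_{f_l}$ be the distance from $\Lambda O^Tf_l$ to the span of the other $k-1$ vectors $\Lambda O^Tf_j$. It is positive almost surely.

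Every $w\in F_T$ satisfies $\|\operatorname{diag}(\sigma_i)O^Tw\|\ge|\langle w,f_l\rangle|\,\delta_{f_l}$ for each $l$. Thus, for $y=O\operatorname{diag}(\sigma_i)x$,
$$\|P_Tx\|\le\sup_{0\ne w\in F_T}\frac{|\langle w,y\rangle|}{\|\operatorname{diag}(\sigma_i)O^Tw\|}\le\sum_{l=1}^k\frac{|\langle f_l,y\rangle|}{\delta_{f_l}}. \tag{3.2}$$

Put $t_f=\sqrt{s(n-k+1)}\,\delta_f$. Realize the frame $O^Tf_1,\dots,O^Tf_k$, with $f$ placed last, by applying Gram-Schmidt to standard Gaussian vectors $g_1,\dots,g_k$. Let $P$ project onto the orthogonal complement of $\Lambda g_1,\dots,\Lambda g_{k-1}$. Then $\|P\Lambda g_k\|=\chi\delta_f$, where $\chi$ is independent of the frame and $\mathbb E\chi^2=n-k+1$. Jensen's inequality and eigenvalue interlacing give
$$\mathbb Ee^{-jt_f^2/2}\le\mathbb Ee^{-js\|P\Lambda g_k\|^2/2}=\mathbb E\,\Delta(js\Lambda P\Lambda)^{-1/2}\le\Delta'(js)^{-1/2}. \tag{3.3}$$

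The numbers $t_f$ depend only on the first $n'$ columns of $O$. Let $E$ be the orthogonal complement of these columns, with standard Gaussian measure $\gamma$, and put
$$\mathcal K=\{y\in E:|\langle f,y\rangle|\le t_f\text{ for all }f\}.$$
Šidák's inequality [20] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. A standard normal variable $\xi$ satisfies $\mathbb P(|\xi|\le t)^2\ge1-e^{-t^2/2}$, because a square contains its inscribed disk. By (3.1) and (3.3),
$$\mathbb E[-\log\gamma(\mathcal K)]\le\frac12\sum_f\sum_{j\ge1}\frac{\mathbb Ee^{-jt_f^2/2}}j\le\frac{d^k}{2\cdot10^4N}\sum_{j\ge1}j^{-3/2}\le\frac n{6000}.$$
So $\gamma(\mathcal K)\ge e^{-n/300}$ with probability at least $0.95$.

Condition on first columns for which this holds. The last column of $O$ can be written as $o_n=g/\|g\|$, where $g$ has law $\gamma$. We use the concentration inequality $\mathbb P(\operatorname{dist}(g,\mathcal K)>u)\le e^{-u^2/4}/\gamma(\mathcal K)$ from [21]. Since $\dim E\ge n/2$, with probability $1-Ce^{-cn}\ge0.95$ we have both $\operatorname{dist}(g,\mathcal K)\le\sqrt n/4$ and $\|g\|\ge\sqrt n/2$.

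In that case some $y\in\mathcal K$ has $\langle y,o_n\rangle\ge\sqrt n/4$. The corresponding $x$ has $\|x\|\ge\sqrt n/(4\sigma_n)$, while (3.2) gives $\|P_Tx\|\le k\sqrt{sn}$ for every $T$. Hence $\rho_k(SA)\le16k^2s\sigma_n^2$. Since also $\rho_k(SA)\le1$, the proof is complete. $\square$

The next theorem shows that this bound is attained for every $k$.

**Theorem 3.2.** Let $k\le n$ and $d\ge C_kn$, and let $d\ge n^2$ if $k\ge2$. Suppose that $S$ has independent standard Gaussian entries, or that $S$ is a count sketch and $\mu\le d^{-12(k+1)}$. Then
$$\mathbb P\left(\rho_k(SA)\ge c_k\rho_k^*\right)\ge0.9 .$$

**Proof.** After a rotation, $A=U\operatorname{diag}(\sigma_i)$ with $U^TU=I$. Put $N=d^k/n$, and let $H$ be large in terms of $k$. By Lemma 2.2 with parameter $kH$, there is $s=c_ks_k$ such that
$$e^{Hr}\Delta_k(s)^{1/2}\le N,\qquad\text{where } r=k+D_k(s). \tag{3.4}$$
Our assumptions then give $d/n\ge N^{1/(2k)}\ge e^{Hr/(2k)}$.

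Suppose first that $S$ is Gaussian. Up to scale, $SA=G\operatorname{diag}(\sqrt s\sigma_i)$, where $G$ is a standard Gaussian $d\times n$ matrix. Let $\Theta$ be diagonal with entries $\theta_i=\frac12\min\{1,\sqrt s\sigma_i\}$, so that $\|\Theta\|_F^2\le r/2$. Write the rows as
$$X_j=Z_j+\Theta g_j,\qquad Z_j\sim N\left(0,\operatorname{diag}(s\sigma_i^2-\theta_i^2)\right),\quad g_j\sim N(0,I),$$
with all these vectors independent.

*Step 1: short combinations.* Let $Z$ be distributed as the coordinates $k,\dots,n$ of $Z_j$, and let $\Gamma$ be its covariance. We have $\mathbb Ee^{-\|Z\|^2/2}=\Delta(\Gamma)^{-1/2}$. Under the law tilted by $e^{-\|Z\|^2/2}$, the mean of $\|Z\|^2$ is $D(\Gamma)\le r$. Hence
$$\mathbb P(\|Z\|^2\le2r)\ge\tfrac12\Delta(\Gamma)^{-1/2}.$$
By Anderson's inequality [22], shifting a centered ball does not increase its centered Gaussian measure. So, for $|\lambda|\ge\eta>0$ and any $w$,
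$$\mathbb P(\|\lambda Z+w\|^2\le2r)\le e^{r/\eta^2}\Delta(\Gamma)^{-1/2}. \tag{3.5}$$

For each $k$-set $T$, choose a unit vector $(\lambda_j)_{j\in T}$ such that $Z_T=\sum_{j\in T}\lambda_jZ_j$ vanishes in its first $k-1$ coordinates. This vector can be chosen from those coordinates of the $Z_j$ alone, and up to sign it is uniform on the sphere. Fix $\eta=\eta(k)>0$ with $\mathbb P(\min_j|\lambda_j|\ge\eta)\ge1/2$.

Let $\mathcal E_T$ be the event that $\min_j|\lambda_j|\ge\eta$ and $\|Z_T\|^2\le2r$. Its probability satisfies $p\ge\Delta(\Gamma)^{-1/2}/4$. By (3.5), its conditional probability given all but one of the $Z_j$, $j\in T$, is at most $4e^{r/\eta^2}p$.

*Step 2: disjoint sets.* Put $\nu=\lceil ne^{12r}\rceil$. By (3.4), $\binom dkp\ge ne^{Hr}/(4k^k)\ge2\nu$. Retain each set $T$ for which $\mathcal E_T$ holds by an independent coin, chosen so that the expected number of retained sets is $2\nu$. The expected number of ordered pairs of distinct intersecting retained sets is at most
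$$2\nu\cdot k\binom{d-1}{k-1}\cdot4e^{r/\eta^2}\frac{2\nu}{\binom dk}=\frac{16k^2e^{r/\eta^2}\nu^2}{d}\le\frac\nu{1000},$$
provided that $H$ is large. Disjoint sets are retained independently, so the number of retained sets has variance at most $3\nu$. With probability at least $0.99$, there are at least $3\nu/2$ retained sets and at most $\nu/2$ intersecting pairs. We can then select $\nu$ disjoint retained sets.

*Step 3: all directions.* Condition on the $Z_j$ and on this selection. For the selected sets,
$$V_T=\sum_{j\in T}\lambda_jX_j=Z_T+\Theta g_T,$$
where the $g_T$ are independent standard Gaussian vectors. In this proof, say that $V_T$ *hits* a unit vector $x$ if
$$\|V_T\|\le4\sqrt r,\qquad|\langle V_T,x\rangle|>\sqrt r\,\|\Theta x\|. \tag{3.6}$$

Split $g_T$ into its component $\xi$ along $\Theta x$ and an orthogonal part $g^\perp$. With probability at least $e^{-3r}$, $\xi$ has the sign of $\langle Z_T,x\rangle$ and $\sqrt r<|\xi|<2\sqrt r$. Independently, $\|\Theta g^\perp\|^2\le r$ with probability at least $1/2$. These two events imply (3.6), so $V_T$ hits $x$ with probability at least $e^{-4r}$.

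Take independent copies $V_T'$ and put $h=e^{-4r}\nu/2$. If some $x$ is hit by no $V_T$, then with conditional probability at least $1/2$ it is hit by at least $h$ of the copies. Now swap each pair $V_T,V_T'$ at random. A given set of at least $h$ of these vectors ends up among the copies with probability at most $2^{-h}$. By Lemma 2.3, some $x$ is missed by all $V_T$ with probability at most
$$2(4e\nu/n)^n2^{-h}\le0.01 .$$
Since $V_T$ lies in the span of the rows in $T$, we obtain $\rho_k(SA)\ge\theta_n^2/16\ge c_k\rho_k^*$ with probability at least $0.98$.

*Step 4: the count sketch.* We use Yurinskii's coupling ([23], Chapter 10). Let $\xi_i$ be independent centered vectors in $\mathbb R^M$, let $\delta>0$, and put $B=M\delta^{-3}\sum_i\mathbb E\|\xi_i\|^3$. Then $\sum_i\xi_i$ can be coupled with a centered Gaussian vector of the same covariance, so that their distance exceeds $3\delta$ with probability at most $CB(1+|\log B|/M)$.

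For a count sketch, $\sqrt d\,SU$ is a sum of $m$ independent centered elements of $\mathbb R^{dn}$. Its covariance is the identity, and the third moments sum to at most $d^{3/2}n\sqrt\mu$. We may therefore assume that, with probability at least $0.99$,
$$\|\sqrt d\,SU-G\|_F\le\epsilon:=Cn\,d^{-2k-7/6}.$$

With probability at least $0.98$, we also have $\|G\|_F\le10d$ and, if $k\ge2$, every $k$ rows of the first $k-1$ columns of $G$ form a matrix with smallest singular value at least $c_kd^{-k}$. The latter follows by a union bound, since each such singular value is below $u$ with probability at most $C_ku$.

Assume these events and the event of Step 3. For a selected $T$, we can change $\lambda$ by at most $C_k\epsilon d^k$ so that the new combination of rows of $\sqrt d\,SU$ agrees with the old combination of rows of $G$ in the first $k-1$ coordinates. The difference $w$ of the two combinations then satisfies
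$$\|w\|\le C_k\epsilon d^{k+1}\le C_kd^{-1/6}/N\le1/(4N).$$
For $i\ge k$ we have $s\sigma_i^2\le N^2$, and so $\sqrt s\sigma_i\le2N\theta_i$. Hence the span of the count sketch rows in $T$ contains a vector $\tilde V_T$ with
$$|\langle\tilde V_T-V_T,x\rangle|\le\tfrac12\|\Theta x\|\quad\text{for all }x .$$
If $V_T$ hits $x$, then $\|\tilde V_T\|\le5\sqrt r$ and $|\langle\tilde V_T,x\rangle|\ge\sqrt r\,\theta_n/2$. Thus $\rho_k(SA)\ge\theta_n^2/100$ with probability at least $0.9$. $\square$

Theorems 3.1 and 3.2 prove the optimality statement in the abstract. Together with Remark 2.7 and Lemma 2.1, they also determine the rate of the count sketch itself.

**Corollary 3.3.** In the setting of Theorem 3.1, let $S$ be a count sketch. Suppose that either $k=1$, $d\ge Cn$ and (2.6) holds, or $d\ge n^2$ and $\mu\le d^{-12(k+1)}$. With probability at least $0.8$,
$$c_k\rho_k^*\le\rho_k(SA)\le C_k\rho_k^* .$$
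On this event, the best-set rule halves the error within $C_k/\rho_k^*$ steps from every starting point. From some starting point, every $k$-row method needs at least $c_k/\rho_k^*$ steps.

## 4. Examples and Results

The following examples are analytical. Our constants are large, and the theorems give no quantitative prediction at the sizes tested in [9].

**Example One.** Suppose that $\sigma_1=\dots=\sigma_q$ for a fixed $q$ with $k\le q<n$. Let $d\ge2n$, and let the other singular values be so small that $s_k\sum_{i>q}\sigma_i^2\le1$. Then (1.2) gives, with constants depending on $q$,
$$\rho_k^*\asymp\left(\frac{d^k}n\right)^{2/(q-k+1)}\frac{\sigma_n^2}{\|A\|_F^2}.$$
The gain over the classical decrement is $(d/n)^{2/q}$ for one row and $(d^2/n)^{2/(q-1)}$ for two rows.

If instead $\sigma_i^2=i^{-a}$ with a fixed $a>1$, then $\log\Delta_k(s)\asymp s^{1/a}$ for $k=1,2$ and $2^a\le s\le n^a$. For $n^2\le d\le e^n$, both $\rho_1^*$ and $\rho_2^*$ have order $(\log d/n)^a$. CS-MWRKO is a two-row method that is at least as fast as the one-row bound. So, in the setting of Theorem 3.1 and under (2.6), its worst-case halving time is $\Theta((n/\log d)^a)$ with probability at least $0.8$.

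**Example Two.** Sketching can beat the unsketched MWRKO method by an unbounded factor. Let $m$ be a large multiple of 3, let $0<\epsilon^2\le1/m$, and take
$$a_i=\left(\cos\tfrac{2\pi i}3,\ \sin\tfrac{2\pi i}3,\ \epsilon\right).$$
The projection of $(0,0,1)$ onto the span of any two rows has length at most $2\epsilon$. By Lemma 2.1, every two-row method on (1.1) needs $1/(16\epsilon^2)$ steps to halve some initial error.

Here $A^TA=\operatorname{diag}(m/2,m/2,m\epsilon^2)$ and $\mu=3/m$. For $d=\lfloor\sqrt m\rfloor$ we have $s_1\ge1/(2\sqrt m)$ and $\sigma_*^2\ge m\epsilon^2/2$. By Theorem 2.6, with probability at least $0.95$, CS-MWRKO halves every error within $C\epsilon^{-2}m^{-1/2}\log m$ steps.

**Example Three.** The third term in (2.3) is necessary, up to logarithms. Let $d$ be large, let $m\ge Cd\log m$ be even, and put $L=C\sqrt{(m/d)\log d}$. Let $A$ consist of $m/2$ copies of each of $(1,0)$ and $(1/(2L),\epsilon)$, where $0<\epsilon\le1/d$. Then $\alpha=1$, $\sigma_*^2\asymp m\epsilon^2$ and $\rho_1^*\ge cd^2\epsilon^2$.

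Every sketched row has the form $(N_1+N_2/(2L),\ \epsilon N_2)$ with integers $N_1,N_2$. By Bernstein's inequality, $|N_2|\le L$ in all buckets with probability at least $0.99$. Considering the cases $N_1=0$ and $N_1\ne0$, we see that every nonzero row has cosine at most $2L\epsilon$, in absolute value, with $(0,1)$. Thus
$$\rho_1(SA)\le4L^2\epsilon^2\le C\,\frac{\sigma_*^2\log d}{d\,\alpha^2}.$$
This is much smaller than $\rho_1^*$ when $m\log d\ll d^3$. Since $\mu=2/m$, the power $d^3$ in (2.6) cannot be lowered either.

## 5. Conclusion

For fixed $k$, large $n$ and $Cn\le d\le e^n$, with $d\ge n^2$ when $k\ge2$, Equation (1.2) gives the optimal rate of $k$-row Kaczmarz methods after one oblivious sketch. It does so for every spectrum, up to constants depending on $k$. The count sketch attains this rate when the leverage scores are small enough.

Two questions remain open. We have placed the halving time of CS-MWRKO between the one-row and two-row laws, but we do not know whether a rule as cheap as its own can attain the two-row law. Also, for $k\ge2$ we have not determined the rate when $d<n^2$, or the weakest leverage condition under which the count sketch is optimal.
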